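\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Se}{\Sigma_{\mathsf e}}
\newcommand{\Sn}{\Sigma_{\mathsf n}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cost}{cost}

\title{Short proofs for data cleaning in\\ probabilistic unclean data-graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic unclean data-graphs of Abriola, Cifuentes, Mart\'inez, Pardal and Pin, a clean graph database is drawn from a prior and then distorted by a noisy observer. Their central theorem provides a fixed prior and a fixed edge-deleting observer, with prior, observer and posterior all efficiently computable, for which it is NP-complete to decide whether some clean data-graph has posterior probability above a given bound. We give a short proof without gadgets. The prior weighs a graph by the number of edges from a node with a loop to a node without one, and the observer erases the loops. Cleaning an undirected graph is then \textsc{Max-Cut} on that same graph. The same calculation gives fixed hard models whose observers only add edges, only relabel edges, or only change data values. We also shorten their proof that cleaning data values takes polynomial time in the following setting: the prior is uniform subject to a fixed positive Core-GXPath constraint, evaluated at one node and free of equality comparisons between paths, and the noise is governed by additive costs that can be efficiently enumerated in order.
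\end{abstract}

\section{Introduction}

A graph database is often an imperfect record of the facts it describes. One way to reason about its errors is to regard it as the output of a random process: a clean database is chosen according to a prior distribution, and a noisy observer alters it. \emph{Data cleaning} then means finding the clean database that is most probable given the observation.

Abriola, Cifuentes, Mart\'inez, Pardal and Pin~\cite{ACMPP} developed this view for \emph{data-graphs}, which have labels on their edges and data values on their nodes. Their central theorem, the first one in \cite[Section~4.1]{ACMPP}, says that the decision version of data cleaning is NP-complete for a single, efficiently computable model whose observer only deletes edges. Proving it takes more than hiding a hard search problem in the prior. The prior must be one distribution over graphs of all sizes, and the posterior must remain easy to evaluate, although its denominator is a sum of exponentially many terms.

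The proof in \cite{ACMPP} encodes 3CNF formulas and their assignments with five edge labels and four data values. It keeps the denominator under control with an auxiliary edge, whose two possible labels carry compensating weights. It normalizes the prior by counting formulas and spreading the mass over a two-dimensional table of sizes. All three devices can be dropped, because the \emph{average} cut of a graph is known exactly while its \emph{largest} cut is hard to find.

This paper makes three contributions.
\begin{itemize}
\item We prove the hardness theorem, in its full statement, from one double-counting identity (Theorem~\ref{thm:subset}). One edge label and one data value suffice, and the reduction passes its input graph on unchanged.

\item We obtain from the same calculation the fixed hard models of \cite[Sections~4.2 and~4.3]{ACMPP}, whose observers add or relabel edges, and one whose observer changes data values (Theorem~\ref{thm:others}).

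\item We reprove the theorem that \cite[Section~5.2]{ACMPP} presents as the main result on constraints (Theorem~\ref{thm:poly}). It gives a polynomial-time algorithm for a fixed constraint from a restricted positive language, evaluated at one node, under efficiently enumerable additive costs. We need one structural induction in place of three.
\end{itemize}

Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:def} recalls the model. Section~\ref{sec:clean} contains the hardness proofs. Section~\ref{sec:constraints}, which does not use them, treats constraints, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:rw}

The noisy-channel model of unclean relational databases was formalized by De Sa, Ilyas, Kimelfeld, R\'e and Rekatsinas~\cite{DIKRR}, and carried over to data-graphs in \cite{ACMPP}. We know of no earlier proofs of the theorems considered here other than those of \cite{ACMPP}. We keep the plan of their reduction: a clean data-graph holds an instance together with a candidate solution, and the observation shows only the instance.

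Making the probability of a solution proportional to the number of constraints it satisfies is a known idea in maximum a posteriori inference. Park~\cite[Theorem~5]{Park} used it to reduce \textsc{Max-Sat} to inference in polytrees, and points to similar earlier reductions for planning and Markov decision processes. De Campos~\cite[Theorem~8]{dC} applied it to naive Bayes networks, and Conaty, Mau\'a and de Campos~\cite[Theorem~1]{CMC} to sum-product networks. In those results the probabilistic model is built from the input, whereas here it must be fixed in advance. Our contribution is the choice of a model in which the instance and the solution need no encoding and both normalizing constants are immediate. \textsc{Max-Cut} has also been used to prove hardness of maximum-likelihood network reconstruction~\cite{PVM}.

The two ideas behind Section~\ref{sec:constraints} come from \cite{ACMPP}: a fixed positive core expression has a witness of bounded size, and only the few cheapest replacements of a data value matter. What we change is the form of the witness. Repairs of constant size also underlie the polynomial data-complexity bounds of Comer and Tannen~\cite{CT} for missing query answers.

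\section{Definitions}\label{sec:def}

The notions in this section are those of \cite{ACMPP}. Let $\Se$ be a finite set of edge labels and $\Sn$ a countable set of data values. A \textbf{data-graph} $G=(V,L,D)$ consists of a finite set $V\subseteq\mathbb N$ of nodes, a set $L(u,v)\subseteq\Se$ for each ordered pair of nodes, and a map $D\colon V\to\Sn$. Each $a\in L(u,v)$ is an edge from $u$ to $v$, called a \emph{loop} if $u=v$. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[EMDG and PUDG]
An \textbf{epistemic model of a data-graph (EMDG)} is a pair $(\I,\R)$. The \emph{prior} $\I$ is a probability distribution on data-graphs, and the \emph{observer} $\R$ assigns to every data-graph $G$ such a distribution $\R(G)$. The \emph{cosupport} $\{G:\R(G)(G')>0\}$ of every $G'$ must be finite. An EMDG together with an observed data-graph $G'$ is a \textbf{probabilistic unclean data-graph (PUDG)}. Its \emph{posterior} is
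\begin{equation}\label{eq:bayes}
\B(G')(G)=\frac{\I(G)\,\R(G)(G')}{\sum_H \I(H)\,\R(H)(G')},
\end{equation}
taken to be $0$ when the denominator vanishes.
\end{definition}

The model is of type \textbf{Subset} if its observer only deletes nodes or edges, and \textbf{Superset} if it only adds them. It is of type \textbf{Update} if the observer preserves $V$ and all the numbers $|L(u,v)|$, and \textbf{Node-Update} if it preserves $V$ and $L$.

\begin{definition}\label{def:eff}
An EMDG is \textbf{efficiently computable} if
\begin{enumerate}
\item[(i)] the number $\I(G)$ and the distribution $\R(G)$ are computable in time polynomial in $|G|$;
\item[(ii)] the number $\B(G')(G)$ is computable in time polynomial in $|G|+|G'|$;
\item[(iii)] the support of $\B(G')$, with its probabilities, can be listed in time polynomial in $|G'|$ plus the length of the list.
\end{enumerate}
\end{definition}

Conditions (i) and (iii) are the ones stated in \cite[Section~3]{ACMPP}, while (ii) is the one used there for membership in NP. We verify all three.

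\section{Data cleaning}\label{sec:clean}

Given a PUDG, \textsc{Data cleaning} asks for a data-graph $G$ in the support of $\I$ that maximizes $\B(G')(G)$. For a fixed EMDG, its decision version is the following.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textsc{Problem}: \textsc{Data cleaning lower bound}

\textsc{Input}: A data-graph $G'$ and a rational number $b\in[0,1]$.

\textsc{Output}: Whether some $G$ with $\I(G)>0$ has $\B(G')(G)>b$.
\end{minipage}}
\end{center}

The only outside result we need is that unweighted \textsc{Max-Cut} is NP-complete~\cite{GJS}. In this problem one is given a simple undirected graph and a positive integer $k$, and must decide whether some vertex set $S$ has at least $k$ edges with exactly one end in $S$.

\subsection{Data cleaning in Subset PUDGs}

\begin{theorem}[{\cite[Section~4.1]{ACMPP}}]\label{thm:subset}
There is a fixed, efficiently computable Subset EMDG, whose observer deletes no nodes, for which \textsc{Data cleaning lower bound} is NP-complete.
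\end{theorem}

\begin{proof}
Take $\Se=\{a\}$ and $\Sn=\{0\}$. A data-graph on $[n]$ is determined by its set $F$ of non-loop edges and the set $S$ of nodes that carry a loop; call it $G_{n,F,S}$. Let $\cut(F,S)$ be the number of edges $(u,v)\in F$ with $u\in S$ and $v\notin S$. Each edge is counted by exactly a quarter of the sets $S$, so
\begin{equation}\label{eq:count}
\sum_{S\subseteq[n]}\cut(F,S)=|F|\,2^{n-2}.
\end{equation}

\emph{The model.} The observer deletes all loops, with probability $1$. Its cosupports are finite and it deletes no nodes. The prior is
\begin{equation}\label{eq:prior}
\I(G_{n,F,S})=\frac{\cut(F,S)}{2^{\,n^2+n-1}},
\end{equation}
and is $0$ on data-graphs whose node set is not of the form $[n]$. For each $n$ there are $2^{n(n-1)}$ sets $F$, of average size $n(n-1)/2$. By \eqref{eq:count}, the total mass is therefore
\[
\sum_{n\ge2}\frac{2^{n(n-1)}\cdot\frac{n(n-1)}2\cdot 2^{n-2}}{2^{\,n^2+n-1}}
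=\frac14\sum_{n\ge2}\frac{n(n-1)}{2^n}=1,
\]
where we used $\sum_n n(n-1)x^n=2x^2/(1-x)^3$ at $x=1/2$.

\emph{The posterior.} If $G'=G_{n,F,\emptyset}$ with $F\ne\emptyset$, its cosupport consists of the data-graphs $G_{n,F,S}$ with $S\subseteq[n]$, and \eqref{eq:bayes}--\eqref{eq:prior} give
\begin{equation}\label{eq:post}
\B(G')(G_{n,F,S})=\frac{\cut(F,S)}{|F|\,2^{n-2}}.
\end{equation}
No other $G'$ arises from a data-graph of positive prior, so all other values of $\B$ are $0$. These formulas give conditions (i) and (ii) of Definition~\ref{def:eff}. For (iii), the list is empty unless $G'$ is as in \eqref{eq:post}. In that case try all $2^n$ sets $S$; any one edge of $F$ shows that at least a quarter of them enter the list.

\emph{NP-completeness.} For membership, reject unless $G'$ is as in \eqref{eq:post}, and otherwise guess $S$ and compare \eqref{eq:post} with $b$. For hardness, take a \textsc{Max-Cut} instance with vertex set $[n]$, $m$ edges and target $k$, where we may assume $1\le k\le m$. Let $F$ contain both orientations of every edge, and put
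\[
G'=G_{n,F,\emptyset},\qquad b=\frac{k-1}{|F|\,2^{n-2}}\in[0,1].
\]
Both are computable in polynomial time. Now $\cut(F,S)$ is the number of undirected edges with exactly one end in $S$, and \eqref{eq:post} exceeds $b$ if and only if this number is at least $k$.
\end{proof}

The functional problem is NP-hard for the same model, since the loops of a most likely clean data-graph mark one side of a maximum cut.

\begin{example}
Suppose we observe the path on the nodes $1,2,3$, with both edges oriented both ways. The denominator in \eqref{eq:post} is $8$. The loop sets $\{2\}$ and $\{1,3\}$ have posterior probability $2/8$ each, and the other four nonempty proper subsets have $1/8$ each.
\end{example}

\begin{remark}
Starting from \textsc{Max-Cut} saves only a few lines. The same model is hard by a routine reduction from \textsc{Independent Set}~\cite{GJ}. Take a graph with $N$ vertices, none isolated, and $m$ edges. Orient each edge both ways, and for each vertex $v$ add $\deg v-1$ new nodes, each with a single edge pointing to $v$. Putting the new nodes in $S$ never decreases $\cut(F,S)$. If $S$ consists of all of them and a set $T$ of old vertices spanning $e(T)$ edges, then
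\[
\cut(F,S)=\sum_{v\in T}\deg v-2e(T)+\sum_{v\notin T}(\deg v-1)=2m-N+|T|-2e(T),
\]
with the sums over old vertices. The maximum of $|T|-2e(T)$ is the independence number, since $T$ contains an independent set of size at least $|T|-e(T)$.
\end{remark}

\subsection{Data cleaning in Superset and Update PUDGs}

The loops served only to record $S$ in a form that the observer could erase. Other ways of recording $S$ give the other types of model. Cases (a) and (b) below are the hardness theorems of \cite[Sections~4.2 and~4.3]{ACMPP}.

\begin{theorem}\label{thm:others}
For each of the following types there is a fixed, efficiently computable EMDG for which \textsc{Data cleaning lower bound} is NP-complete:
\begin{enumerate}
\item[(a)] Superset, with no node additions;
\item[(b)] Update, with changes to edge labels only;
\item[(c)] Node-Update.
\end{enumerate}
\end{theorem}

\begin{proof}
Redefine $G_{n,F,S}$ as follows. The nodes are $[n]$, the non-loop edges are those of $F$ with label $a$, and the data values are $0$ except where stated. Membership in $S$ is recorded according to this table.
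\begin{center}
\begin{tabular}{|c|c|c|l|l|}
\hline
 & $\Se$ & $\Sn$ & $v\in S$ & $v\notin S$\\
\hline
(a) & $\{a\}$ & $\{0\}$ & no loop & $L(v,v)=\{a\}$\\
(b) & $\{a,a'\}$ & $\{0\}$ & $L(v,v)=\{a'\}$ & $L(v,v)=\{a\}$\\
(c) & $\{a\}$ & $\{0,1\}$ & no loop, $D(v)=1$ & no loop, $D(v)=0$\\
\hline
\end{tabular}
\end{center}
Let the prior be \eqref{eq:prior} on these data-graphs and $0$ elsewhere. Let the observer send $G_{n,F,S}$ to $G_{n,F,\emptyset}$ and leave every other data-graph unchanged. It has the required type and finite cosupports. In polynomial time one can recognize the data-graphs $G_{n,F,S}$ and read off the unique triple $(n,F,S)$. Moreover, the cosupport of $G_{n,F,\emptyset}$ is again $\{G_{n,F,S}:S\subseteq[n]\}$. The proof of Theorem~\ref{thm:subset} uses nothing else about the model.
\end{proof}

\section{PUDGs with GXPath constraints}\label{sec:constraints}

We turn to the tractable case. Constraints are written in the positive core fragment of GXPath~\cite{LMV}, without the comparison $\langle\alpha=\beta\rangle$. Its path and node expressions are
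\begin{align*}
\alpha,\beta&::=\epsilon\mid a\mid a^-\mid a^*\mid (a^-)^*\mid[\varphi]\mid\alpha.\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^{p,q},\\
\varphi,\psi&::=c^{=}\mid c^{\ne}\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\langle\alpha\rangle\mid\langle\alpha\ne\beta\rangle,
\end{align*}
where $a\in\Se$, $c\in\Sn$ and $0\le p\le q$.

A path expression denotes a binary relation on nodes. The first five forms denote the identity, the $a$-edges, their converse, and the reflexive transitive closures of the last two. The form $[\varphi]$ is the identity restricted to the nodes satisfying $\varphi$. Next come composition, union and intersection, and $\alpha^{p,q}$ abbreviates $\alpha^p\cup\dots\cup\alpha^q$, with $\alpha^0=\epsilon$.

A node $v$ satisfies $c^=$ if its value is $c$, and $c^{\ne}$ otherwise. It satisfies $\langle\alpha\rangle$ if it has an $\alpha$-successor, and $\langle\alpha\ne\beta\rangle$ if it has an $\alpha$-successor and a $\beta$-successor with different values.

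Fix a node expression $\nu$ and expand every $\alpha^{p,q}$ in it. For a subexpression $\eta$, let $t(\eta)$ count the occurrences in $\eta$ of the tests $c^=$, $c^{\ne}$ and $\langle\cdot\ne\cdot\rangle$, and put $t=t(\nu)$. Given an observation $G'=(V,L,D)$ with a distinguished node $o$, the \emph{origin}, write $G_X=(V,L,X)$ for each assignment $X\colon V\to\Sn$. Call $X$ \textbf{feasible} if $o$ satisfies $\nu$ in $G_X$. A \textbf{condition} on an assignment is a statement
\[
X(v)=c,\qquad X(v)\ne c,\qquad\text{or}\qquad X(v)\ne X(w),
\]
where $c$ is mentioned in $\nu$ and $v,w$ are distinct nodes.

\begin{lemma}\label{lem:cert}
Every feasible assignment satisfies a set $C$ of at most $t$ conditions such that all assignments satisfying $C$ are feasible.
\end{lemma}

\begin{proof}
We show by induction that if a subexpression $\eta$ holds at a node or pair of $G_X$, then some set of at most $t(\eta)$ conditions true of $X$ forces it to hold there. The first five path forms do not depend on data values and need no condition. The tests $c^=$ and $c^{\ne}$ need one. For $\cup$ and $\vee$, use the set of an alternative that holds. For $[\varphi]$ and $\langle\alpha\rangle$, use the set of the witnessing node or pair. For composition, $\cap$ and $\wedge$, take the union of the sets of the two witnesses. For $\langle\alpha\ne\beta\rangle$, witnessed by pairs $(u,v)$ and $(u,w)$, take the union of their sets and add $X(v)\ne X(w)$.
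\end{proof}

The noise is described by a polynomial-time function $\delta\colon\Sn\times\Sn\to\mathbb N_0$ with $\delta(c,c)=0$, which defines $\cost(X)=\sum_{v\in V}\delta(X(v),D(v))$. We call $\delta$ \textbf{efficiently enumerable} if each $c$ has a list of all data values in nondecreasing order of $\delta(\cdot,c)$, of which any fixed number of initial entries can be computed from $c$ in polynomial time. Since $\delta(c,c)=0$, we may move $c$ to the front of its own list.

\begin{theorem}[{\cite[Section~5.2]{ACMPP}}]\label{thm:poly}
Let $\nu$ be a fixed node expression of the above grammar and let $\delta$ be efficiently enumerable. Given $G'$ and $o$, one can find a feasible assignment of minimum cost, or report that no assignment is feasible, in polynomial time.

Consequently, \textsc{Data cleaning} takes polynomial time for Node-Update PUDGs in which
\begin{itemize}
\item $\I(G_X)$ has the same positive value for all feasible $X$ and is $0$ for all other $X$; and
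\item $\R(G_X)(G')$ is a decreasing function of $\cost(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
Call $X$ a \emph{candidate} if it differs from $D$ on at most $2t$ nodes, and each $X(v)$ is mentioned in $\nu$ or is among the first $t+1$ entries of the list of $D(v)$. As $t$ is constant, the $O(|V|^{2t})$ candidates can be generated in polynomial time. Each is tested for feasibility in polynomial time, by computing bottom-up the subset of $V$ or $V^2$ denoted by each subexpression. We return a cheapest feasible candidate, if there is one.

For correctness, suppose that a feasible assignment exists. Costs are natural numbers, so there is one, $X$, of minimum cost. Take $C$ from Lemma~\ref{lem:cert}. Visit each node $v$ once, and replace $X(v)$ by the earliest entry in the list of $D(v)$ that keeps $C$ true. The current value keeps $C$ true, so this entry exists and the cost does not increase. There are three cases.
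\begin{itemize}
\item If $v$ does not occur in $C$, it receives $D(v)$. This covers all but at most $2t$ nodes.
\item If $C$ contains $X(v)=c$, then $v$ keeps the value $c$, which is mentioned in $\nu$.
\item Otherwise each condition forbids at most one value for $v$, so $v$ receives one of the first $t+1$ entries.
\end{itemize}
The final assignment is thus a candidate. It satisfies $C$, so it is feasible, and its cost is minimum.

Finally, in a Node-Update PUDG only the data-graphs $G_X$ can have positive posterior. Under the two hypotheses, a feasible $X$ of minimum cost maximizes the numerator of \eqref{eq:bayes}.
\end{proof}

The last step only compares the products $\I(G_X)\,\R(G_X)(G')$. It therefore also applies when infinitely many data-graphs satisfy $\nu$ and the uniform prior has to be read as an unnormalized weight.

In \cite{ACMPP} the witness is a small subgraph. That choice requires eliminating the Kleene stars first, and then proving by two further inductions that certain changes of data values preserve $\nu$. With conditions as the witness, a starred label contributes nothing, and any change that respects $C$ is safe.

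\section{Conclusions and future work}\label{sec:concl}

The existence of fixed, efficiently computable models with an NP-complete cleaning problem follows from the fact that a uniformly random node set cuts a directed edge with probability $1/4$. This fact normalizes both the prior and the posterior, and it serves the Subset, Superset, Update and Node-Update types alike. In the tractable setting of Section~\ref{sec:constraints}, a fixed constraint is forced by boundedly many conditions, so a bounded search finds an optimal cleaning.

Our models concern exact optimization only. By \eqref{eq:count}, the average cut is at least a quarter of the largest one, so they cannot yield strong inapproximability. It would be interesting to find an equally simple fixed model that does.

\end{document}
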